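# Confidence Intervals for Every Lipschitz Network Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct, from a single observed network, a confidence interval that is asymptotically valid for the median of every non-degenerate Lipschitz statistic. No limiting distribution is assumed. The linking function may be discontinuous and is never estimated, and the expected degree may be anything from bounded to proportional to the sample size. When the statistic is continuously differentiable in the graph matching distance, the same interval has asymptotically exact coverage and is as short as the normal interval based on the true variance. The result rests on a sharp Gaussian isoperimetric inequality for random networks. In it, the role of the squared gradient is played by the leave-one-node-out jackknife *minus* the leave-one-link-out jackknife. For differentiable statistics this difference is itself a consistent variance estimator with no tuning parameter. We deduce that the bootstrap of Nowakowicz (2024) is consistent for such statistics, and we obtain standard errors for diffusion models and spillover regressions on networks with bounded expected degree.

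## 1 Introduction

Many quantities computed from a social network have no convenient formula. Examples are the simulated reach of a microfinance programme (Banerjee, Chandrasekhar, Duflo, and Jackson (2013)), the highest modularity over all partitions into communities, and the value of the best of several policies. Each is typically calculated from one network in which people have few links. For some of them it is not known whether a limiting distribution exists.

Nowakowicz (2024) proposes to handle such statistics by estimating the linking function and drawing new networks from the estimate. When the expected degree grows faster than $\sqrt{n\log n}$, she proves that this works for a class related to U-statistics and that the bootstrap networks converge in a Wasserstein distance. In her simulations other statistics are sometimes covered well and sometimes, as with modularity in several designs, almost never. She leaves three questions open: how to justify inference for general statistics, how to treat regressions with spillovers, and which distance between networks passes convergence on to statistics.

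A general answer faces two obstacles. With bounded expected degree, the linking function can be impossible to estimate (Mossel, Neeman, and Sly (2015)). A general statistic can also be non-differentiable, in which case the standard bootstrap fails even for independent data (Fang and Santos (2019)). We avoid both obstacles by recomputing the statistic on modifications of the observed network. We make three contributions.

The first and main one is a single interval that is valid for all Lipschitz statistics and exact for all smooth ones (Theorem 1). The researcher does not need to know which case applies. Validity alone could be obtained from a worst-case concentration bound, but exactness requires an inequality with the right constant. We prove one in Theorem 2.

The second is a variance formula. For smooth statistics and their limits, the node jackknife minus the link jackknife is consistent at every level of sparsity, and the studentised statistic is asymptotically normal (Theorem 3). This costs one evaluation of the statistic per node and per link. The interval of Theorem 1 additionally maximises the formula over nearby networks, and we do not have an efficient algorithm for that step.

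The third concerns the bootstrap. For smooth statistics no new distance is needed: Wasserstein convergence already implies bootstrap consistency, provided each distribution is centred at its own mean (Theorem 4).

Section 2 discusses earlier work. Section 3 defines the model and the procedure, Section 4 states the main results, Section 5 gives applications and Section 6 concludes. A list of notation follows the references, and the proofs are in Appendix A.

## 2 Related literature

### 2.1 Network jackknife and bootstrap

The closest general result is due to Lin, Lunde, and Sarkar (2020). They show that the node jackknife is conservative in expectation for every statistic, and consistent for smooth functions of certain subgraph counts when the degree diverges. A bound in expectation does not by itself give coverage at normal critical values. At bounded degree the node jackknife is also too large to first order.

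Corrections for this bias are known for statistics of a fixed order. See Graham (2020) for dyadic averages, and Matsushita and Otsu (2024) for subgraph moments, including very sparse cases. For the number of links our formula reduces to the dyadic correction. What is new is that one subtraction suffices for statistics of any order, or of no finite order.

The bootstrap guarantees of Levin and Levina (2019), Green and Shalizi (2022) and Nowakowicz (2024) cover U-statistics and subgraph counts. Subsampling (Lunde and Sarkar (2023)) applies more widely, but it needs a common limiting distribution for the sample and the subsample. At bounded degree a small subsample consists almost entirely of isolated nodes.

### 2.2 Limit theory

Li and Lunde (2026) prove central limit theorems for spatial autoregressions on sparse graphons, and Lunde and Lahiri (2026) do so for degree distributions. Both need degrees of at least logarithmic order. Kojevnikov, Marmer, and Song (2021) condition on the network, whereas we include its randomness. Our notion of smoothness is related to the stabilisation conditions of Penrose and Yukich (2001) and to the perturbation method of Chatterjee (2008), which Cao (2021) applies to optimisation problems on sparse random graphs. McDiarmid and Skerman (2020) derive concentration of modularity from its insensitivity to single links.

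### 2.3 Other

We use the orthogonal decomposition of graph statistics developed by Janson and Nowicki (1991) and Janson (1994). The principle that connected terms have Gaussian limits and disconnected terms become Wick products comes from that work. Our passage from isoperimetry to quantile functions follows the rearrangement idea of Ehrhard (1984). Counting nodes minus links is the device behind the Bethe free energy (Mézard and Montanari (2009)). Averaging over random deletions is a form of bagging (Breiman (1996)), and maximising over plausible alternatives is in the spirit of Berger and Boos (1994).

## 3 Model: setup, definitions and the procedure

### 3.1 Setup

The nodes $v\in[n]=\{1,\dots,n\}$ have latent features $\xi_v$, drawn independently from a distribution $F_n$ on a Polish space. Each pair $e=\{u,v\}$ has an independent $\eta_e\sim\mathcal U[0,1]$ and is linked when
$$A_e=\mathbf 1\big(\eta_e\le \rho_n w_n(\xi_u,\xi_v)\big)$$
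equals one. Here $w_n$ is symmetric and measurable, and $\rho_nw_n\le 1$.

We observe the links and covariates $X_v=x_n(\xi_v)$. The covariates lie in a Polish space whose metric, $\operatorname{dist}$, is bounded by one. We write $G$ for the observed network including its covariates, and set
$$\lambda=n\rho_n,\qquad s=\lambda\sqrt n .$$
Thus $\lambda$ is the order of a degree, and $s$ is the largest order of fluctuation for the statistics below.

### 3.2 The object of interest

A *statistic* $f=f_n$ is a measurable real function of networks on subsets of $[n]$ that is invariant under relabelling. It is *non-degenerate* if $\liminf \operatorname{Var}f(G)/s^2>0$. Our target is a median $\theta_n$ of $f(G)$.

**Definition 1.** A statistic is *Lipschitz* if there is a constant $L$, not depending on $n$, such that in every network:

- deleting a link changes $f$ by at most $L$;
- deleting an isolated node changes $f$ by at most $L\lambda$;
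- replacing the covariate $x$ of a node $v$ by $x'$ changes $f$ by at most $L(\lambda+\deg v)\operatorname{dist}(x,x')$.

Our procedures are equivariant under rescaling of $f$, so neither $L$ nor $\lambda$ has to be known.

Let $a$ be a node or a pair, and let $G-a$ be the network with $a$ deleted. Deleting a node also deletes its links, and $G-a=G$ if $a$ is absent. Define
$$D_af(G)=f(G)-f(G-a),\qquad \nabla f(G)=(D_af(G))_a .$$

We compare two networks by
$$\delta(G,G')=\frac{|G\triangle G'|}{n\lambda}+\frac1n\sum_v\operatorname{dist}(X_v,X'_v).$$
Here $|G\triangle G'|$ counts the pairs linked in exactly one network, and a node present in only one network contributes $1$ to the sum.

**Definition 2.** A Lipschitz statistic is *smooth* if, for every sequence $\delta_n\to0$,
$$\sup_{G':\,\delta(G,G')\le\delta_n}\ \sum_a|D_af(G')-D_af(G)|=o_p(n\lambda).$$
A square-integrable statistic $f$ is *regular* if for every $\varepsilon>0$ there is a smooth $g$ with $\limsup\|f-g\|_D/s\le\varepsilon$, where $\|f\|_D^2=E\sum_a(D_af(G))^2$.

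Smoothness says that the gradient is continuous at the observed network. Regular statistics need not be Lipschitz, and they form a vector space.

### 3.3 The variance formula

For a network on $[n]$, let $\bar Df=n^{-1}\sum_vD_vf$ and
$$V(f;G)=\sum_{\text{nodes }v}\big(D_vf-\bar Df\big)^2-\sum_{\text{links }e}(D_ef)^2. \tag{1}$$
The first sum is the usual node jackknife. It counts the variance coming from a small subgraph once for each of its nodes. The second sum counts it once for each link. The subgraphs that matter turn out to be trees, and a tree has exactly one more node than it has links.

**Example.** Let $f$ be the number of isolated nodes in an Erdős–Rényi network with fixed $\lambda$, and put $r=e^{-\lambda}$. Divided by $n$, the two sums in (1) tend to $r-r^2+\lambda r+2\lambda r^2$ and $\lambda r+\lambda r^2$. Their difference is the familiar limiting variance $r+(\lambda-1)r^2$.

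### 3.4 The confidence interval

Let $\Delta(G)$ be the maximum degree, and let $z$ be the $1-\alpha/2$ standard normal quantile.

1. Define $f^\circ(G)=E_Uf(G-U)$, where $U$ contains each node independently with probability $n^{-2/3}$.
2. Let $\mathcal N(G)$ be the set of networks $G'$ on $[n]$ such that $\Delta(G')\le(\log n)^2\Delta(G)$ and $G'-U=G-U$ for some set $U$ of at most $n^{2/3}$ nodes.
3. Compute $V^+=\max\big\{0,\ \sup_{G'\in\mathcal N(G)}V(f^\circ;G')\big\}$.
4. Report $CI_n=\big[f(G)-z\sqrt{V^+},\ f(G)+z\sqrt{V^+}\big]$.

## 4 Main results

### 4.1 Coverage for all Lipschitz statistics

**Assumption 1.**

1.1 $\liminf\lambda>0$, $\ 0\le w_n\le M$ for a constant $M$, and $Ew_n(\xi_1,\xi_2)\to1$.

1.2 For every $\varepsilon>0$ there are a positive probability vector $(\pi_1,\dots,\pi_K)$, a symmetric $K\times K$ matrix $b$ with entries in $(0,M]$, and covariate values $x^1,\dots,x^K$, none depending on $n$, with the following property. For some measurable maps $\kappa^{(n)}$, the types $\kappa_v=\kappa^{(n)}(\xi_v)\in[K]$ satisfy $P(\kappa_1=j)\to\pi_j$ and
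$$\limsup_n\Big(E|w_n(\xi_1,\xi_2)-b_{\kappa_1\kappa_2}|+E\operatorname{dist}(X_1,x^{\kappa_1})\Big)\le\varepsilon .$$

In the usual model, $F_n$, $w_n$ and $x_n$ do not depend on $n$. Assumption 1.2 then holds automatically, because an integrable function can be approximated by step functions. We allow dependence on $n$ in order to include bootstrap distributions.

**Theorem 1.** *Under Assumption 1, let $f$ be any Lipschitz statistic.*

1. *$V^+=O_p(s^2)$, and for every $\varepsilon>0$,*
$$\liminf_nP\big(|f(G)-\theta_n|\le z\sqrt{V^+}+\varepsilon s\big)\ge1-\alpha .$$
2. *If $f$ is non-degenerate, then $\liminf_nP(\theta_n\in CI_n)\ge1-\alpha$.*
3. *If $f$ is non-degenerate and smooth, then $V^+/\operatorname{Var}f(G)\xrightarrow{p}1$. Moreover $CI_n$ covers each of $\theta_n$ and $Ef(G)$ with probability tending to $1-\alpha$.*

The sequence $f_n$ is arbitrary, so part 1 holds uniformly over all statistics with a given constant $L$. The coverage statements come from the following inequality. Throughout, $Z$ is standard normal.

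**Theorem 2.** *Under Assumption 1, let $f$ be any Lipschitz statistic, and suppose that*
$$P\big(V(f^\circ;G)\le\tau^2s^2\big)\to1$$
*for some $\tau\ge0$. Then every subsequential limit of $(f(G)-\theta_n)/s$ is distributed as $q(Z)$, where $q$ is non-decreasing, $q(0)=0$, and $q$ has Lipschitz constant at most $\tau$.*

In words, the quantiles of the statistic are no further apart than those of a normal variable whose variance is the largest typical value of (1). The constant cannot be improved, since every smooth non-degenerate statistic attains it.

**Example.** The maximisation in step 3 cannot be dropped. In an Erdős–Rényi network with fixed $\lambda$, let the number of links $e(G)$ have mean $\mu$ and standard deviation $\sigma$. Take $f=\max\{e(G)-\mu+\sigma,0\}$, whose median is $\sigma(1+o(1))$. With probability tending to $P(Z<-1)>0.15$, both $f$ and $f^\circ$ vanish at $G$, together with all their deletion effects. Without step 3 the interval would then be $\{0\}$, whatever the nominal level.

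### 4.2 Consistency of the variance formula

**Theorem 3.** *Under Assumption 1, every regular statistic satisfies*
$$E\big|V(f;G)-\operatorname{Var}f(G)\big|=o(s^2).$$
*If $f$ is also non-degenerate, then*
$$\frac{f(G)-Ef(G)}{\sqrt{V(f;G)}}\xrightarrow{d}N(0,1).$$

For a vector of regular statistics, replace the squares in (1) by outer products. Applying the theorem to linear combinations gives a consistent covariance estimator and joint normality.

**Remark.** The Efron–Stein inequality conditional on $\xi$ gives $E\sum_e(D_ef)^2\ge E\operatorname{Var}(f\mid\xi)$. Hence the node jackknife of a regular statistic overstates the variance by at least $E\operatorname{Var}(f\mid\xi)-o(s^2)$ on average. It counts the variance due to link formation at least twice.

### 4.3 Consistency of the bootstrap

**Theorem 4.** *Let $G$ and $G^*$ come from two sequences of models satisfying Assumption 1 with the same $\rho_n$. Suppose they can be coupled so that, after relabelling the nodes of $G^*$, $\delta(G,G^*)\xrightarrow{p}0$. If $f$ is smooth and non-degenerate under the first model, then*
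$$\sup_t\big|P\big(f(G^*)-Ef(G^*)\le t\big)-P\big(f(G)-Ef(G)\le t\big)\big|\to0. \tag{2}$$

Without covariates, the coupling exists whenever the Wasserstein distance $W_1$ of Levin and Levina (2019) is $o(\rho_n)$.

**Corollary 1.** *Let Assumption 1 hold with $(F_n,w_n,x_n)=(F_0,w_0,x_0)$. Let $\hat h$ be a symmetric estimated matrix with entries in $[0,1]$ such that, for some constant $M'$,*
$$P\big(\max_{u,v}\hat h_{uv}\le M'\rho_n\big)\to1,\qquad \frac1{n^2}\sum_{u,v}|\hat h_{uv}-\rho_nw_0(\xi_u,\xi_v)|=o_p(\rho_n).$$
*Form $G^*$ by resampling $n$ nodes with their covariates and linking them independently with the probabilities in $\hat h$. Then (2) holds in probability for every smooth non-degenerate $f$, with the distribution and mean of $f(G^*)$ taken conditionally on the data.*

Theorem 1 of Nowakowicz (2024) states that, under her Assumption 1, the maximum entrywise error of her estimator is $o_p(\rho_n)$. Corollary 1 therefore applies to her bootstrap. The centring matters: we do not claim that the bootstrap mean is within $o_p(s)$ of $f(G)$.

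## 5 Applications: communities, diffusion and spillovers

### 5.1 Optimised statistics

A maximum of statistics with a common Lipschitz constant is Lipschitz. Theorem 1 thus covers the value of the best policy in any family whose values have a common Lipschitz constant, with or without ties. It also covers the maximum cut, the matching number and the independence number.

The same is true of $e(G)$ times the maximum modularity. For a fixed partition, this is the number of links inside parts minus $\sum_C\operatorname{vol}(C)^2/(4e(G))$, where $\operatorname{vol}(C)$ is the total degree of part $C$. We set it to zero when there are no links. Adding a link raises the first term by $0$ or $1$ and changes the second by an amount in $[-1,2]$. So Definition 1 holds with $L=2$.

### 5.2 Diffusion

Let $B_r(u)$ be the rooted ball of radius $r$ around $u$, with its covariates. A function $\psi$ of rooted balls, invariant under relabelling, is *local* if it satisfies two bounds with $r$ and $C$ not depending on $n$. First, $|\psi(B)|\le C|B|^C$. Second, changing one covariate from $x$ to $x'$ changes $\psi(B)$ by at most $C|B|^C\operatorname{dist}(x,x')$.

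**Proposition 1.** *Under Assumption 1, let $g=\sum_u\psi(B_r(u))$ with $\psi$ local. Let $G^\nu$ keep each link independently with probability $\nu=\nu_n\in(0,1]$, where $\nu\lambda$ is bounded above and away from zero. Then $f(G)=\nu^{-1}E[g(G^\nu)\mid G]$ is regular. In particular, $g$ is regular when $\lambda$ is bounded.*

Consider the model of Banerjee et al. (2013) over $T$ periods, with given parameters. Let a discrete covariate mark the first-informed households, and let the participation probability be Lipschitz in the covariates. Suppose the transmission probabilities $q^P,q^N$ are at most $\bar q=\min\{1,c/\lambda\}$ for a constant $c$. This is no restriction when $\lambda$ is bounded.

Simulate transmission with one uniform variable for each link, direction and period. Keep a link if any of its $2T$ variables is below $\bar q$. Given the kept links, the probability that $u$ participates is a local function of its ball of radius $T$. Theorem 3 therefore gives standard errors for the predicted participation rate at every level of sparsity.

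The horizon can also be infinite. Suppose each node is seeded independently with a fixed probability $p_0>0$ and each link transmits with probability $\nu$. The expected number never informed is $E[g(G^\nu)\mid G]$, where $g=\sum_C|C|(1-p_0)^{|C|}$ sums over components. The components with at most $k$ nodes give a sum of local terms. The remainder has $|D_e|\le3\varepsilon_k$ and $|D_v|\le(1+\deg v)\varepsilon_k$, where $\varepsilon_k=\sup_{j>k}j(1-p_0)^j\to0$. By Proposition 1 and Jensen's inequality, $\nu^{-1}E[g(G^\nu)\mid G]$ is regular. This includes supercritical diffusion.

### 5.3 Regressions with spillovers

Let $Y_v=R_v'\beta+u_v$. The error $u_v$ is a uniformly bounded function of $\xi_v$, so it may be related to link formation. The regressors $R_v$ may depend on the whole network, as neighbours' outcomes do in a peer effects model. Let $I_v$ be a vector of local instruments of the same dimension, and let $\hat\beta=(\sum_vI_vR_v')^{-1}\sum_vI_vY_v$.

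Define $\hat V$ by applying the matrix version of (1) to $\sum_vI_v\hat u_v$. After each deletion the instruments are recomputed, while the residuals $\hat u_v$ are held fixed. No counterfactual outcomes are needed.

**Corollary 2.** *Let $\lambda$ be bounded, and let Assumption 1 hold with $u_v$ appended to the covariates. Suppose that*

- *$E\sum_vI_vu_v=0$ and $n^{-1}\operatorname{Var}(\sum_vI_vu_v)\to\Omega$;*
- *$n^{-1}\sum_vI_vR_v'\xrightarrow{p}\Gamma$, which is non-singular, and $n^{-1}\sum_v|R_v|^4=O_p(1)$.*

*Then $\sqrt n(\hat\beta-\beta)\xrightarrow{d}N(0,\Gamma^{-1}\Omega(\Gamma^{-1})')$ and $\hat V/n\xrightarrow{p}\Omega$.*

## 6 Conclusion and extensions

One interval gives valid inference for all non-degenerate Lipschitz network statistics and loses nothing asymptotically for the smooth ones. When regularity is known, formula (1) can be used directly.

Our results are asymptotic, and we have not studied finite-sample performance. The search defining $V^+$ is expensive, although any upper bound on $V^+$ preserves coverage. For degenerate statistics, such as the triangle count at bounded degree, our conclusions hold only up to errors of order $o(s)$. Statistics that are neither Lipschitz nor regular are outside the theory. Finally, the proofs at bounded degree use the scarcity of short cycles. Models with strong clustering should require further terms in (1), and identifying them is a natural next step.

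## References

Banerjee, A., A. G. Chandrasekhar, E. Duflo, and M. O. Jackson. 2013. "The Diffusion of Microfinance." *Science* 341: 1236498.

Berger, R. L., and D. D. Boos. 1994. "P Values Maximized over a Confidence Set for the Nuisance Parameter." *Journal of the American Statistical Association* 89: 1012–1016.

Borell, C. 1975. "The Brunn–Minkowski Inequality in Gauss Space." *Inventiones Mathematicae* 30: 207–216.

Boucheron, S., G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Breiman, L. 1996. "Bagging Predictors." *Machine Learning* 24: 123–140.

Cao, S. 2021. "Central Limit Theorems for Combinatorial Optimization Problems on Sparse Erdős–Rényi Graphs." *Annals of Applied Probability* 31: 1687–1723.

Chatterjee, S. 2008. "A New Method of Normal Approximation." *Annals of Probability* 36: 1584–1610.

Ehrhard, A. 1984. "Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes." *Annales Scientifiques de l'École Normale Supérieure* 17: 317–332.

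Fang, Z., and A. Santos. 2019. "Inference on Directionally Differentiable Functions." *Review of Economic Studies* 86: 377–412.

Graham, B. S. 2020. "Network Data." In *Handbook of Econometrics*, vol. 7A. arXiv:1912.06346.

Green, A., and C. R. Shalizi. 2022. "Bootstrapping Exchangeable Random Graphs." *Electronic Journal of Statistics* 16: 1058–1095.

Janson, S. 1994. "Orthogonal Decompositions and Functional Limit Theorems for Random Graph Statistics." *Memoirs of the American Mathematical Society* 111 (534).

Janson, S. 1997. *Gaussian Hilbert Spaces*. Cambridge University Press.

Janson, S., and K. Nowicki. 1991. "The Asymptotic Distributions of Generalized U-Statistics with Applications to Random Graphs." *Probability Theory and Related Fields* 90: 341–375.

Kojevnikov, D., V. Marmer, and K. Song. 2021. "Limit Theorems for Network Dependent Random Variables." *Journal of Econometrics* 222: 882–908.

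Levin, K., and E. Levina. 2019. "Bootstrapping Networks with Latent Space Structure." arXiv:1907.10821.

Li, W., and R. Lunde. 2026. "Central Limit Theorems and Network-Free Inference for Heterogeneous Spatial Autoregressions on Sparse Graphons." arXiv:2610.40630.

Lin, Q., R. Lunde, and P. Sarkar. 2020. "On the Theoretical Properties of the Network Jackknife." arXiv:2004.08935.

Lunde, R., and S. Lahiri. 2026. "Uniform Central Limit Theorems for Degree Distributions of Sparse Graphon Models." arXiv:2611.06892.

Lunde, R., and P. Sarkar. 2023. "Subsampling Sparse Graphons under Minimal Assumptions." *Biometrika* 110: 15–32.

Matsushita, Y., and T. Otsu. 2024. "Empirical Likelihood for Network Data." *Journal of the American Statistical Association* 119.

McDiarmid, C., and F. Skerman. 2020. "Modularity of Erdős–Rényi Random Graphs." *Random Structures & Algorithms* 57: 211–243.

Mézard, M., and A. Montanari. 2009. *Information, Physics, and Computation*. Oxford University Press.

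Mossel, E., J. Neeman, and A. Sly. 2015. "Reconstruction and Estimation in the Planted Partition Model." *Probability Theory and Related Fields* 162: 431–461.

Nowakowicz, K. 2024. "Nonparametric Network Bootstrap." Working paper, October 4.

Penrose, M. D., and J. E. Yukich. 2001. "Central Limit Theorems for Some Graphs in Computational Geometry." *Annals of Applied Probability* 11: 1005–1041.

Sudakov, V. N., and B. S. Tsirelson. 1978. "Extremal Properties of Half-Spaces for Spherically Invariant Measures." *Journal of Soviet Mathematics* 9: 9–18.

## List of notation

- $\omega=(\xi,\eta)$ – all underlying random variables.
- $\lambda=n\rho_n$ and $s=\lambda\sqrt n$ – the degree scale and the fluctuation scale.
- $v$, $e$, $a$ – a node, a pair, and either of the two.
- $D_a$ and $\nabla$ – a deletion effect and the vector of all deletion effects.
- $\ell_v=\lambda+\deg v$ and $\ell_e=A_e$ – bounds on the deletion effects.
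- $\|\cdot\|$ – the $L^2$ norm of a random variable.
- $|\cdot|_j$ – the $\ell^j$ norm of a vector.
- $n_H$, $e_H$, $c_H$ – the numbers of nodes, links and components of a graph $H$.
- $\varphi$ – the standard normal density.
- $C$ – a constant that does not depend on $n$ and may change from line to line.

## A Appendix: proofs

We take $L=1$. Every claim can be checked along subsequences. We may therefore assume that either $\lambda\to\lambda_\infty\in(0,\infty)$, the *bounded case*, or $\lambda\to\infty$, the *diverging case*. Probabilities refer to the completed measure, under which the sets and suprema below are measurable.

A Lipschitz statistic $g$ satisfies $|D_ag|\le\ell_a$ at $G$ and at every subnetwork of $G$. Degrees are dominated by binomial variables with mean at most $M\lambda$. Hence, for $j\ge1$,
$$E\ell_v^j\le C_j\lambda^j,\qquad \sum_e\ell_e^j\le C_j\sum_v\ell_v^j. \tag{3}$$
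In particular, $s^{-2}\sum_a\ell_a^2$ is bounded in $L^2$.

Reveal the nodes one at a time. The $v$th martingale increment of $g(G)$ is a difference of two conditional expectations of $D_vg$, so its $L^4$ norm is $O(\lambda)$. Burkholder's inequality gives
$$E(g-Eg)^4\le Cs^4. \tag{4}$$
Applying (4) to the number of links, and using $P(\deg v\ge\lambda\log n)\le(eM/\log n)^{\lambda\log n}$, we obtain
$$P\big(\lambda/2\le\Delta(G)\le\lambda\log n\big)\to1. \tag{5}$$

### A.1 Proofs of coverage for Lipschitz statistics

Call two outcomes $\omega,\omega'$ *close* if there is a set $U$ of at most $n^{2/3}$ nodes such that they agree on all variables not involving $U$.

**Lemma A.1.** *If $\liminf P(\mathcal B_n)>0$, then with probability tending to one $\omega$ is close to some $\omega'\in\mathcal B_n$.*

*Proof.* The $n$ blocks $(\xi_v,(\eta_{uv})_{u<v})$ are independent. Let $d$ be the least number of blocks that must be changed to reach $\mathcal B_n$. The bounded differences inequality gives $P(\mathcal B_n)=P(d=0)\le\exp(-2(Ed)^2/n)$. So $Ed=O(\sqrt n)$, and Markov's inequality finishes the proof. $\square$

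Call a statistic $g$ *stable* if
$$\sum_v\sum_a\|D_vD_ag\|^2=o(ns^2).$$
The next lemma is the main step. It is proved in Section A.2.

**Lemma A.2.** *Let $g$ be Lipschitz and stable, and suppose $(g-Eg)/s\xrightarrow{d}q(Z)$ with $q$ non-decreasing. Then for all continuity points $t_1<t_2$ of $q$,*
$$\big(q(t_2)-q(t_1)\big)^2\le\Big(\limsup_n\frac{EV(g;G)}{s^2}\Big)\int_{t_1}^{t_2}\frac{dt}{\varphi(t)} .$$

**Proof of Theorem 2.** Put $p=n^{-2/3}$. The statistic $f^\circ$ is Lipschitz, and
$$|f^\circ-f|\le p\sum_v\ell_v=O_p(n^{1/3}\lambda)=o_p(s).$$

We first show that $f^\circ$ is stable. Fix $G$ and $a$, and let $h(U)=D_af(G-U)$, so that $|h|\le\ell_a$. Then
$$D_vD_af^\circ=E_U\big[h(U)-h(U\cup\{v\})\big]=-\frac1p\operatorname{Cov}_U\big(h,\mathbf 1(v\in U)\big).$$
The indicators are independent with variance $p(1-p)$. Bessel's inequality gives $\sum_v(D_vD_af^\circ)^2\le\ell_a^2/p$. Summing over $a$ and taking expectations gives $O(n^{2/3}s^2)$, as required.

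Work along a subsequence on which $(f-\theta_n)/s$ converges in distribution, and write the limit as $q(Z)$ with $q$ non-decreasing. Let $\chi$ be twice continuously differentiable, with $0\le\chi'\le1$ and $\chi'$ compactly supported. Set
$$g=s\,\chi\Big(\frac{f^\circ-\theta_n}s\Big),\qquad \chi'_G=\chi'\Big(\frac{f^\circ(G)-\theta_n}s\Big).$$
The statistic $g$ is Lipschitz. By Taylor's theorem at $G$ and at $G-v$,
$$D_ag=\chi'_GD_af^\circ+O(\ell_a^2/s),\qquad D_vD_ag=\chi'_GD_vD_af^\circ+O\big((\ell_v\ell_a+\ell_a^2)/s\big).$$
By (3), the expected sum of the squared errors is $O(\lambda^2)$ in the first expansion and $O(s^2)$ in the second. So $g$ is stable, and
$$E\big|V(g;G)-(\chi'_G)^2V(f^\circ;G)\big|=O(s\lambda)=o(s^2).$$
Since $V(f^\circ;G)/s^2$ is bounded in $L^2$, the hypothesis gives
$$\limsup EV(g;G)/s^2\le\tau^2E\chi'(q(Z))^2 .$$

Take continuity points $t_1<t_2$ with $q(t_1)<q(t_2)$, and let $\chi'$ be supported in $(q(t_1),q(t_2))$. Then $E\chi'(q(Z))^2\le P(t_1<Z<t_2)$. The bounded variable $g/s$ converges in distribution to $\chi(q(Z))$, and its mean converges. Apply Lemma A.2 to $g$, and let $\chi'$ increase to the indicator of the interval. This gives
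$$\big(q(t_2)-q(t_1)\big)^2\le\tau^2\int_{t_1}^{t_2}\varphi\,\int_{t_1}^{t_2}\frac1\varphi\le\tau^2(t_2-t_1)^2\,\frac{\max_{[t_1,t_2]}\varphi}{\min_{[t_1,t_2]}\varphi}.$$
The bound is trivial when $q(t_1)=q(t_2)$.

Subdivide $[t_1,t_2]$ at continuity points, add the square roots of these bounds, and let the mesh tend to zero. We obtain $q(t_2)-q(t_1)\le\tau(t_2-t_1)$. By monotonicity this extends to all $t_1<t_2$. Finally, $0$ is a median of $q(Z)$ and $q$ is continuous, so $q(0)=0$. $\square$

**Proof of Theorem 1, parts 1 and 2.** On the event in (5), every $G'\in\mathcal N(G)$ has maximum degree at most $\bar\Delta=\lambda(\log n)^3$. It has at most $n^{2/3}\bar\Delta$ links that are not in $G$. The fourth powers of the degree increases therefore sum to at most $2n^{2/3}\bar\Delta^4=o(n\lambda^4)$. Hence
$$\sup_{G'\in\mathcal N(G)}\sum_v\ell_v(G')^4=O_p(n\lambda^4). \tag{6}$$
Since $V(f^\circ;G')\le\sum_v\ell_v(G')^2$, it follows that $V^+=O_p(s^2)$.

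Choose a subsequence along which the coverage probability tends to its lower limit. By tightness, we may also assume that $(f-\theta_n)/s\xrightarrow{d}q(Z)$ and $V(f^\circ;G)/s^2\xrightarrow{d}W$. Let $\tau_0^2$ be the essential supremum of $\max\{W,0\}$.

If $0\le\tau_1<\tau_0$, the events
$$\mathcal B_n=\{V(f^\circ;G)>\tau_1^2s^2,\ \Delta(G)\le\lambda\log n\}$$
have probabilities bounded away from zero. By Lemma A.1 and (5), with probability tending to one $\mathcal N(G)$ contains the network of an outcome in $\mathcal B_n$. Thus $P(V^+>\tau_1^2s^2)\to1$. In particular $\tau_0<\infty$.

Theorem 2 applies along the subsequence with every $\tau>\tau_0$, so $|q(Z)|\le\tau_0|Z|$. If $\tau_0>0$, then along the subsequence
$$\liminf P(\theta_n\in CI_n)\ge P(|q(Z)|<z\tau_1)\ge P(|Z|<z\tau_1/\tau_0).$$
The right side tends to $1-\alpha$ as $\tau_1\uparrow\tau_0$. If $\tau_0=0$, then $f-\theta_n=o_p(s)$, which gives part 1. By (4), this case is impossible when $f$ is non-degenerate. $\square$

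### A.2 Proof of Lemma A.2

We show that $EV$ bounds a sum over forests, and then identify that sum with the squared gradient of a function of Gaussian variables.

Let $P_e$ integrate out $\eta_e$. Let $P_v$ integrate out $\xi_v$ and all $\eta_e$ with $v\in e$. These are commuting orthogonal projections, and $P_v(1-P_e)=0$ when $v\in e$. For a graph $H$ on a subset of $[n]$, viewed as the set of its nodes and links, put
$$g_H=\prod_{a\in H}(1-P_a)\prod_{a\notin H}P_a\,g,\qquad m_H=\|g_H\|^2 .$$
Then $g=\sum_Hg_H$ is an orthogonal decomposition and $g_\emptyset=Eg$. The variable $g(G-a)$ is fixed by $P_a$, so $(1-P_a)g=(1-P_a)D_ag$. Therefore
$$\sum_Hn_Hm_H=\sum_v\|(1-P_v)D_vg\|^2,\qquad \sum_He_Hm_H=\sum_e\|(1-P_e)D_eg\|^2. \tag{7}$$
For Lipschitz $g$, these sums are $O(s^2)$ and $O(n\lambda)$ respectively.

**Lemma A.3.** *If $g$ is Lipschitz and stable, then $EV(g;G)=\sum_H(n_H-e_H)m_H+o(s^2)$.*

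*Proof.* By (7) and exchangeability,
$$EV(g;G)-\sum_H(n_H-e_H)m_H=n\|P_1D_1g\|^2-n\|\bar Dg\|^2-\sum_e\|P_eD_eg\|^2 .$$
The last sum is $O(\lambda^2)$, because $|P_eD_eg|\le M\rho_n$. Also $\|\bar Dg\|^2=E[D_1g\,D_2g]+O(\lambda^2/n)$.

Stability gives $\|D_1D_2g\|=o(\lambda)$. So we may replace $D_1g(G)$ by $D_1g(G-2)$, and $D_2g(G)$ by $D_2g(G-1)$, with error $o(\lambda^2)$. These two variables are independent and identically distributed given the variables involving only nodes $3,\dots,n$. Their product has mean
$$\|P_1[D_1g(G-2)]\|^2=\|P_1D_1g\|^2+o(\lambda^2).$$
The first two terms thus cancel up to $o(n\lambda^2)$. $\square$

Call $H$ *admissible* if it is a forest in the bounded case, or has no links in the diverging case. For admissible $H$ we have $n_H-e_H=c_H$.

**Lemma A.4.** *Let $g$ be Lipschitz. For fixed $k$, the sum of $m_H$ over inadmissible $H$ with $n_H\le k$ is $o(s^2)$. If $g$ is also stable, then*
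$$EV(g;G)\ge\sum_{H\text{ admissible}}c_Hm_H-o(s^2).$$

*Proof.* By Lemma A.3, the second claim follows once we show that $\sum_H(e_H-n_H)_+m_H=o(s^2)$. In the diverging case both claims follow from $\sum_He_Hm_H=O(n\lambda)=o(s^2)$. So consider the bounded case, where $s^2$ has order $n$.

Let $J$ be a non-empty set of pairs. Then $\prod_{e\in J}(1-P_e)g$ equals $\prod_{e\in J}(A_e-P_eA_e)$ times the alternating sum of $g$ over the $2^{|J|}$ states of these pairs. The alternating sum is at most $2^{|J|}$ in absolute value. Hence
$$\sum_{H\supseteq J}m_H\le(4M\rho_n)^{|J|}. \tag{8}$$
There are at most $n^j$ cycles of length $j$. By (8), the graphs containing a cycle of length at most $k$ have total weight $O(1)$. This proves the first claim.

For the second, fix $\gamma>0$, let $\epsilon>0$ be small, and split the graphs $H$ into three groups.

*Graphs with $e_H\le(1+\gamma)n_H$.* By (7), they contribute at most $C\gamma s^2$.

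*Graphs with $n_H>\epsilon n$.* Stability gives
$$\sum_Hn_He_Hm_H=\sum_{v,e}\|(1-P_v)(1-P_e)g\|^2\le\sum_{v,e}\|D_vD_eg\|^2=o(ns^2).$$
These graphs therefore contribute $o(s^2)$.

*The remaining graphs.* The link set of such a graph covers $j\le\epsilon n$ nodes and has $t>(1+\gamma)j$ elements. There are at most $(en/j)^j(ej/2)^t$ such sets. Put $c=4eM\sup_n\lambda$, and choose $\epsilon$ so that $c\epsilon\le1/2$ and $ec^{1+\gamma}\epsilon^\gamma\le1/2$. By (8) and $t\le2^t$, the contribution is at most
$$\sum_{1\le j\le\epsilon n}\ \sum_{t>(1+\gamma)j}\Big(\frac{en}j\Big)^j\Big(\frac{cj}n\Big)^t\le2\sum_{j\ge1}\big(ec^{1+\gamma}\epsilon^\gamma\big)^j\le2 .$$

Let $n\to\infty$ and then $\gamma\to0$. $\square$

Next we reduce to finitely many types. Fix $\varepsilon\le1$ and the objects of Assumption 1.2. Put $\tilde A_{uv}=\mathbf 1(\eta_{uv}\le\rho_nb_{\kappa_u\kappa_v})$, and let $\Pi$ be conditional expectation given $(\kappa,\tilde A)$.

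**Lemma A.5.** *$\Pi$ commutes with every $P_a$. For Lipschitz $g$, $\limsup\|g-\Pi g\|^2/s^2\le C\sqrt\varepsilon$, where $C$ does not depend on $\varepsilon$.*

*Proof.* Each $P_a$ is self-adjoint and maps functions of $(\kappa,\tilde A)$ to functions of $(\kappa,\tilde A)$. So it commutes with $\Pi$.

Given $(\kappa,\tilde A)$, all the $\xi_v$ and $\eta_e$ remain independent. We apply the Efron–Stein inequality conditionally, for $n$ large.

Redrawing $\eta_e$ changes $G$ only if $A_e\ne\tilde A_e$ before or after the redraw. This has probability $O(\varepsilon\rho_n)$, so the pairs contribute $O(\varepsilon n\lambda)$ in total.

Let $N_v$ count the pairs $e\ni v$ with $A_e\neq\tilde A_e$. With primes denoting values after the redraw, redrawing $\xi_v$ changes $g$ by at most
$$N_v+N_v'+\ell_v\big(\operatorname{dist}(X_v,x^{\kappa_v})+\operatorname{dist}(X'_v,x^{\kappa_v})\big).$$
Given $\xi_v$, the variable $N_v$ is binomial. Its conditional mean is at most $M\lambda$ and has expectation $O(\varepsilon\lambda)$. So $EN_v^2=O(\varepsilon\lambda^2)$, and the same holds for $N_v'$. By Cauchy–Schwarz, the last term has second moment $O(\sqrt\varepsilon\lambda^2)$. Summing over $v$ completes the proof. $\square$

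We now define *typed trees* $T$, and a variable $y_T(i)$ for each injective placement $i$ of the nodes of $T$ in $[n]$. There are two kinds.

- $T$ is a single node with a type $j\le K-1$, and $y_T(i)=\mathbf 1(\kappa_i=j)-P(\kappa_1=j)$.
- In the bounded case only, $T$ is a tree with at least one link whose nodes $x$ have types $j(x)\in[K]$, and
$$y_T(i)=\prod_{x}\mathbf 1\big(\kappa_{i(x)}=j(x)\big)\prod_{\{x,x'\}\in T}\big(\tilde A_{i(x)i(x')}-\rho_nb_{j(x)j(x')}\big).$$

For a list $\mathbf T=(T_1,\dots,T_c)$ with $c\ge1$, put
$$S_{\mathbf T}=n^{-c/2}\sum\prod_{r=1}^cy_{T_r}(i_r),$$
where the sum is over placements with disjoint images. We take one list for each multiset of isomorphism classes with at most $k$ nodes in total.

Suppose a fixed number of placed trees have a connected union with $u$ nodes. The union has at least $u-1$ distinct links, and these are independent given the types. Hence
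$$E\prod_r|y_{T_r}(i_r)|\le Cn^{1-u}. \tag{9}$$
In the diverging case $u=1$, and (9) is trivial.

**Lemma A.6.** *There is a centred Gaussian vector $(\zeta_T)$ with non-singular covariance such that the $S_{\mathbf T}$ converge to the Wick products $:\!\zeta_{T_1}\cdots\zeta_{T_c}\!:$, jointly in distribution and with all mixed moments. In particular, the Gram matrix of the $S_{\mathbf T}$ has a non-singular limit.*

*Proof.* For single nodes, the covariance of the $S_T$ tends to the multinomial covariance of the first $K-1$ types, which is non-singular. If $T$ has a link, then $S_T$ is uncorrelated with every other $S_{T'}$. Its variance tends to
$$\operatorname{aut}(T)\prod_x\pi_{j(x)}\prod_{\{x,x'\}\in T}\lambda_\infty b_{j(x)j(x')}>0,$$
where $\operatorname{aut}(T)$ counts type-preserving automorphisms. These limits define the covariance of $\zeta$.

Expand a mixed moment that involves $c$ trees in total. Group the placements by their pattern of coinciding nodes, of which there are finitely many. Call the components of the union *clusters*. Different clusters are independent, and a cluster consisting of one tree has mean zero. By (9), each cluster contributes $O(n)$ after summing over its placements.

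The normalisation is $n^{-c/2}$, so only patterns in which every cluster has exactly two trees survive. These two trees come from different factors $S_{\mathbf T}$, since trees within a factor are disjoint. Summing over the ways in which $T$ and $T'$ can meet gives $nE[S_TS_{T'}]$. Requiring different clusters to be disjoint changes the count for each pattern by a factor $1+O(1/n)$. The limit is therefore the pairing sum in Wick's formula (Section A.5).

The method of moments gives $(S_T)\xrightarrow{d}(\zeta_T)$. Convergence of mixed moments also shows that $S_{\mathbf T}$ minus the corresponding Wick polynomial evaluated at $(S_T)$ tends to zero in $L^2$. This gives joint convergence. Distinct Wick monomials in a non-singular Gaussian vector are linearly independent, which proves the last claim. $\square$

**Lemma A.7.** *For Lipschitz $g$, let $g^{\varepsilon,k}$ be the sum of $\Pi g_H$ over non-empty admissible $H$ with $n_H\le k$. Then $g^{\varepsilon,k}$ is the orthogonal projection of $g$ on the span of the $S_{\mathbf T}$. The coefficients of $g^{\varepsilon,k}/s$ are bounded, and*
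$$\limsup\|g-Eg-g^{\varepsilon,k}\|^2/s^2\le C(\sqrt\varepsilon+1/k). \tag{10}$$

*Proof.* By Lemma A.5, $\Pi g_H=(\Pi g)_H$. This variable depends only on the types of the nodes of $H$ and on $\tilde A_e$ for $e\in H$. It is annihilated by $P_a$ for every $a\in H$. So it equals $\prod_{e\in H}(\tilde A_e-P_e\tilde A_e)$ times a function of the types, and that function is centred in the type of each isolated node. It is thus a linear combination of products $\prod_ry_{T_r}(i_r)$.

Averaging over permutations of $[n]$ leaves $g^{\varepsilon,k}$ unchanged and turns each such product into a multiple of some $S_{\mathbf T}$. So $g^{\varepsilon,k}$ lies in the span. By construction it is the projection of $g$ on a space containing the span, so it is the projection on the span.

The coefficients are bounded because $\|g^{\varepsilon,k}\|=O(s)$ and the Gram matrix has a non-singular limit. Bound (10) follows from Lemma A.5, from (7) for $n_H>k$, and from Lemma A.4 for inadmissible $H$. $\square$

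**Proof of Lemma A.2.** Put $\bar v=\limsup EV(g;G)/s^2$. Fix $\varepsilon$ and $k$, and pass to a subsequence on which the coefficients of $g^{\varepsilon,k}/s$ converge. By Lemma A.6, $g^{\varepsilon,k}/s$ converges in distribution to a polynomial $\Psi$ in a standard Gaussian vector. The terms with $c$ components converge to its $c$th Wiener chaos $\Psi_c$. Therefore, by Lemma A.4,
$$E|\operatorname{grad}\Psi|^2=\sum_cc\,E\Psi_c^2\le\limsup\ s^{-2}\sum_{H\text{ admissible}}c_Hm_H\le\bar v .$$

Let $q_\Psi$ be the non-decreasing function for which $q_\Psi(Z)$ is distributed as $\Psi$. We claim that
$$\big(q_\Psi(t_2)-q_\Psi(t_1)\big)^2\le\bar v\int_{t_1}^{t_2}\frac{dt}{\varphi(t)}. \tag{11}$$
This is clear if $\Psi$ is constant. Otherwise $\Psi$ has no atoms. Define $t(y)$ by $P(Z\le t(y))=P(\Psi\le y)$, so that $t(\Psi)$ is standard normal. Let $h(y)=1/\varphi(t(y))$ for $q_\Psi(t_1)<y<q_\Psi(t_2)$, and $h(y)=0$ otherwise. The coarea formula and the Gaussian isoperimetric inequality give
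$$E\big[h(\Psi)\,|\operatorname{grad}\Psi|\big]\ge\int h(y)\varphi(t(y))\,dy=q_\Psi(t_2)-q_\Psi(t_1).$$
Since $Eh(\Psi)^2=\int_{t_1}^{t_2}1/\varphi$, Cauchy–Schwarz proves (11).

By (10), the distribution of $\Psi$ converges to that of $q(Z)$ as $\varepsilon\to0$ and $k\to\infty$. Hence $q_\Psi\to q$ at the continuity points of $q$, and (11) passes to the limit. $\square$

### A.3 Proofs for smooth statistics

Let $f$ be smooth. Hölder's inequality gives $|x|_2^2\le|x|_1^{2/3}|x|_4^{4/3}$. Together with Definition 2, this shows that
$$\delta(G,G')=o_p(1)\ \text{ and }\ \sum_v\ell_v(G')^4=O_p(n\lambda^4)\quad\Longrightarrow\quad|\nabla f(G')-\nabla f(G)|_2=o_p(s). \tag{12}$$
If the hypotheses hold uniformly over a family of networks $G'$, so does the conclusion. Formula (1) is a quadratic form of norm at most one in $\nabla f$. So for networks on $[n]$, (12) also gives $V(f;G')-V(f;G)=o_p(s^2)$.

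**Proof of Theorem 3.** First let $f$ be smooth, and let $m_H$ refer to $f$.

*Step 1: $f$ is stable.* Apply (12) with $G'=G-1$. By (3), the convergence also holds in $L^2$. Hence
$$\sum_{v,a}\|D_vD_af\|^2=nE|\nabla f(G)-\nabla f(G-1)|_2^2=o(ns^2).$$

*Step 2: large graphs $H$ are negligible.* Let $k_n\to\infty$. Select each node independently with probability $1/k_n$, and redraw all variables involving a selected node. The resulting network $G'$ has the distribution of $G$, and $E\delta(G,G')\to0$. For any square-integrable $h(\omega)$,
$$E\big(h(\omega)-h(\omega')\big)^2=2\sum_H\big(1-(1-1/k_n)^{n_H}\big)\|h_H\|^2 .$$
Take $h=D_af$, for which $h_H=f_H$ whenever $a\in H$, and sum over $a$. By (12) and (3), the left side sums to $o(s^2)$. Hence, for every $k_n\to\infty$,
$$\sum_{n_H>k_n}(n_H+e_H)m_H=o(s^2). \tag{13}$$

*Step 3: averages of the gradient concentrate.* Fix $\varepsilon$, $k$ and a typed tree $T$ with a chosen root. Let $y_v$ be the sum of $y_T(i)$ over placements with the root at $v$. Let $t_v$ be the sum of $|y_T(i)|$ over placements containing $v$. Then $|y_v|\le t_v$, and (9) shows that every moment of $t_v$ is bounded. Put
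$$Q=\frac1{n\lambda}\sum_vy_vD_vf,\qquad \Theta=\frac1n\sum_v\big((\ell_v/\lambda)^4+t_v^4\big)=O_p(1).$$

Fix $C_0$ with $P(\Theta\le C_0)\ge3/4$ for all large $n$. Consider outcomes $\omega'$ close to $\omega$, with exceptional set $U$, such that $\Theta(\omega')\le C_0$. Uniformly over them, Hölder's inequality gives
$$|G\triangle G'|\le\sum_{u\in U}(\ell_u+\ell_u')=o_p(n\lambda),\qquad |y-y'|_1\le\sum_{u\in U}(t_u+t_u')=o_p(n).$$
So (12) applies, and the same interpolation gives $|y-y'|_2=o_p(\sqrt n)$. Both $Q$ and $V(f;G)/s^2$ therefore change by $o_p(1)$, uniformly over these outcomes.

Apply Lemma A.1 to $\{Q\le\operatorname{med}Q,\ \Theta\le C_0\}$ and to $\{Q\ge\operatorname{med}Q,\ \Theta\le C_0\}$. Each has probability at least $1/4$. It follows that $Q-\operatorname{med}Q\xrightarrow{p}0$, and the same argument applies to $V(f;G)/s^2$. These variables are bounded in $L^4$ and $L^2$ respectively, so
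$$\|Q-EQ\|\to0,\qquad E|V(f;G)-EV(f;G)|=o(s^2). \tag{14}$$

*Step 4: disconnected forests are negligible.* Let $\mathbf T=(T,\mathbf T')$ contain $c\ge2$ trees. Let $S^v$ collect the terms of $S_{\mathbf T}$ in which the root of $T$ is at $v$. Then $P_vS^v=0$, so $E[fS^v]=E[S^vD_vf]$. Write
$$S^v=n^{-1/2}y_vS_{\mathbf T'}-O_v,$$
where $O_v$ collects the placements in which $T$ meets a tree of $\mathbf T'$.

Expand $EO_v^2$ into clusters. The cluster containing $v$ has at least four trees. It contributes $O(1)$ by (9), because one of its nodes is fixed. In a non-zero term the other trees form at most $c-2$ clusters, each contributing $O(n)$. Thus $EO_v^2=O(n^{-2})$, and $s^{-1}\sum_vE|O_vD_vf|=O(n^{-1/2})$.

Since $S_{\mathbf T'}$ has mean zero and bounded variance, (14) gives
$$E[fS_{\mathbf T}]/s=E[QS_{\mathbf T'}]+o(1)\to0 .$$

*Step 5: conclusion for smooth $f$.* Lists with two or more trees give variables orthogonal to those from single trees. By Step 4 and Lemma A.6, their coefficients in $f^{\varepsilon,k}/s$ tend to zero. So by (10), $(f-Ef)/s$ is approximated arbitrarily well in $L^2$ by linear combinations of the $S_T$ with bounded coefficients. This has two consequences.

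First, along any subsequence with $\operatorname{Var}f/s^2\to\sigma^2$, Lemma A.6 gives $(f-Ef)/s\xrightarrow{d}N(0,\sigma^2)$.

Second, the non-empty $H$ that are not trees have total weight $o(s^2)$. A tree, including a single node, has $n_H-e_H=1$. Using (13) with $k_n\to\infty$ slowly enough, we obtain
$$\sum_H(n_H-e_H)m_H=\sum_{H\neq\emptyset}m_H+o(s^2)=\operatorname{Var}f+o(s^2).$$
Lemma A.3 and (14) now give $E|V(f;G)-\operatorname{Var}f|=o(s^2)$.

*Step 6: regular $f$.* For smooth $g$, (7) and Cauchy–Schwarz give
$$\operatorname{Var}(f-g)\le\|f-g\|_D^2,\qquad E|V(f;G)-V(g;G)|\le\|f-g\|_D\big(\|f\|_D+\|g\|_D\big).$$
Normality and consistency therefore pass from $g$ to $f$. Slutsky's theorem gives the studentised limit. $\square$

**Proof of Theorem 1, part 3.** Work on the event in (5), and let $G'\in\mathcal N(G)$. We have $\nabla f^\circ(G')=E_U\nabla f(G'-U)$. If $|U|\le n^{2/3}$, then $\delta(G,G'-U)\le Cn^{-1/3}(\log n)^3$. The other sets $U$ have probability at most $n^{-1/3}$, and $|\nabla f(G'-U)-\nabla f(G)|_1\le Cn\bar\Delta$ for every $U$. Smoothness therefore gives
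$$\sup_{G'\in\mathcal N(G)}|\nabla f^\circ(G')-\nabla f(G)|_1=o_p(n\lambda).$$
By (6) and the interpolation used for (12), $V(f^\circ;G')=V(f;G)+o_p(s^2)$ uniformly over $\mathcal N(G)$. Theorem 3 now gives $V^+/\operatorname{Var}f\xrightarrow{p}1$ and asymptotic normality. Normality implies $\theta_n-Ef=o(s)$, and the coverage statements follow. $\square$

**Proof of Theorem 4.** Relabel $G^*$ so that $\delta(G,G^*)\xrightarrow{p}0$. Every network within $\delta_n$ of $G^*$ is within $\delta_n+\delta(G,G^*)$ of $G$. The supremum in Definition 2 is invariant under relabelling, so $f$ is smooth under the second model as well.

By (12), $V(f;G^*)=V(f;G)+o_p(s^2)$. Theorem 3, applied to both models, shows that the ratio of the two variances tends to one and that both standardised statistics are asymptotically normal. Convergence to a continuous distribution function is uniform, which gives (2). $\square$

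**Proof of Corollary 1.** The bootstrap is a model of the form in Section 3.1, with the uniform distribution on $[n]$ and linking function $\hat h$. For each $\varepsilon=1/j$, take a fixed step approximation of the true model, and give the bootstrap feature $u\in[n]$ the type of $\xi_u$.

Use the hypotheses and the law of large numbers for U-statistics. Every subsequence then has a further subsequence along which, almost surely, the bootstrap models satisfy Assumption 1 with these same $\pi$, $b$ and $x^1,\dots,x^K$.

Fix such a realisation. Couple a bootstrap network with a fresh true network by coupling the types of each node maximally and using the same $\eta$. This gives $\limsup E\delta\le C\varepsilon$. Letting $\varepsilon\to0$ slowly produces the coupling required by Theorem 4. So (2) holds almost surely along the further subsequence, and hence in probability. $\square$

### A.4 Proofs for the applications

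**Proof of Proposition 1.** Let $g_k$ keep the term for $u$ only if every node of $B_r(u)$ has degree at most $k$. We claim that for all networks,
$$|\nabla g_k(G)-\nabla g_k(G')|_1\le C_k\Big(|G\triangle G'|+\sum_v\operatorname{dist}(X_v,X'_v)\Big). \tag{15}$$

Consider a link $e$ of $G$, and call a node *light* if its degree in $G$ is at most $k+2$. Let $\Lambda_u$ be the set of nodes joined to $u$ by a path of light nodes of length at most $r$. If the term for $u$ is non-zero in one of $G$, $G-a$, $G-e$ and $G-a-e$, then its ball in that network lies in $\Lambda_u$.

This term therefore contributes to $D_aD_eg_k$ only if two conditions hold. The link $e$ must have an endpoint in $\Lambda_u$, and $a$ must belong to $\Lambda_u$ or be adjacent or incident to it. At most $C_k$ pairs $(u,a)$ qualify, so $\sum_a|D_aD_eg_k|\le C_k$.

The same count applies to a change of one covariate, with an extra factor $\operatorname{dist}(x,x')$. Deleting an isolated node affects only its own term. Changing $G$ into $G'$ one step at a time proves (15). The count also shows that $g_k$ changes by at most $C_k$ when a link or an isolated node is deleted, and by at most $C_k\operatorname{dist}(x,x')$ when a covariate changes.

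Let $f_k=\nu^{-1}E[g_k(G^\nu)\mid G]$, so that $\nabla f_k(G)=\nu^{-1}E[\nabla g_k(G^\nu)\mid G]$. A link matters only when it is kept, and $\nu^{-1}\le C\lambda$. So $f_k$ is Lipschitz. Thinning $G$ and $G'$ with the same coins and using (15) gives
$$|\nabla f_k(G)-\nabla f_k(G')|_1\le C_kn\lambda\,\delta(G,G').$$
Hence $f_k$ is smooth.

The thinned network has link probabilities at most $C/n$. Comparison with a branching process shows that its balls of fixed radius have sizes with bounded moments of every order. Consider the effect on $g-g_k$ of deleting $v$ or a link at $v$. It vanishes unless $|B_{2r+2}(v)|>k$, and it is bounded by a fixed polynomial in $|B_{2r+2}(v)|$. Therefore $E|\nabla(g-g_k)(G^\nu)|_2^2\le Cn/k$. By Jensen's inequality,
$$\|f-f_k\|_D^2\le Cn/(k\nu^2)\le Cs^2/k .$$
So $f$ is regular. $\square$

**Proof of Corollary 2.** The score $\sum_vI_vu_v$ is regular by Proposition 1. Theorem 3 gives its asymptotic normality, and hence that of $\hat\beta$. It also shows that $\hat V/n$ would converge to $\Omega$ if the true errors were used.

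Using residuals changes the $a$th deletion effect by at most $|\hat\beta-\beta|\sum_v|D_aI_v||R_v|$, where $I_v=0$ once $v$ is deleted. By Cauchy–Schwarz,
$$\sum_a\Big(\sum_v|D_aI_v||R_v|\Big)^2\le\sum_v|R_v|^2c_v,\qquad c_v=\sum_a|D_aI_v|\sum_u|D_aI_u| .$$
Each $c_v$ is bounded by a polynomial in the size of a ball of fixed radius. A second application of Cauchy–Schwarz shows that the right side is $O_p(n)$. The squared changes in the deletion effects thus sum to $O_p(1)$, and $\hat V$ changes by $O_p(\sqrt n)$. $\square$

### A.5 Useful results

We use the following published results. The first three can be found in Boucheron, Lugosi, and Massart (2013).

**Efron–Stein inequality.** Let $h$ be a square-integrable function of independent variables, and let $h^{(i)}$ be its value after the $i$th variable is redrawn. Then $\operatorname{Var}h\le\frac12\sum_iE(h-h^{(i)})^2$.

**Bounded differences inequality.** If changing any one of $n$ independent variables changes $h$ by at most one, then $P(h\le Eh-t)\le\exp(-2t^2/n)$ for $t\ge0$.

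**Gaussian isoperimetric inequality** (Borell (1975); Sudakov and Tsirelson (1978)). A set in $\mathbb R^d$ with smooth boundary and standard Gaussian measure $P(Z\le t)$ has Gaussian surface area at least $\varphi(t)$.

**Burkholder's inequality.** Martingale differences $M_i$ satisfy $E(\sum_iM_i)^4\le CE(\sum_iM_i^2)^2$ for a universal constant $C$.

**Wick products** (Janson (1997)). The expectation of a product of Wick products of centred, jointly Gaussian variables is a sum over all pairings of the variables in which no pair lies within one Wick product. Each pairing contributes the product of its covariances. A Wick product of $c$ variables lies in the $c$th Wiener chaos. A polynomial $\Psi$ in a standard Gaussian vector, with chaos components $\Psi_c$, satisfies $E|\operatorname{grad}\Psi|^2=\sum_cc\,E\Psi_c^2$.
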